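# Approximation by causal CARMA random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous autocovariance function on the line is a limit of CARMA autocovariance functions. We ask what remains of this fact for causal CARMA random fields on $\mathbb R^d$, $d\ge2$, when the order may grow without bound. For $d=2$ we determine all limits: their spectral measures are characterized by a Hardy space function and two measures on the line. For all $d\ge2$ we prove a sharp spectral inequality that holds at every order. We also show that no nonzero isotropic or geometrically anisotropic stationary variogram can be approximated, even on a small ball and even by sums of independent CARMA random fields. Nevertheless, arbitrary variograms with a common variance can be approximated on the principal axes, and the variogram of any field with a spectral density can be matched exactly at any finite set of lags. We discuss the consequences for least squares fits to cosmic microwave background data.

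## 1 Introduction

Continuous-time autoregressive moving average (CARMA) processes are among the standard models for stationary time series (see Brockwell [2] for a survey). One reason is their flexibility. Rational spectral densities are dense, so any second-order structure can be approximated by raising the order. Extensions to random fields were proposed by Brockwell and Matsuda [3], Pham [6] and Berger [1]. This article examines how much of the flexibility is retained by the *causal CARMA random field* of [6].

This field is the moving average
$$Y(t)=\int_{s\le t} b^\top e^{A_1(t_1-s_1)}\cdots e^{A_d(t_d-s_d)}\mathbf c\;\Lambda(ds),\qquad t\in\mathbb R^d,\tag{1.1}$$
with $p\times p$ companion matrices $A_1,\dots,A_d$, vectors $b$ and $\mathbf c=(0,\dots,0,1)^\top$, and a Lévy basis $\Lambda$. Klüppelberg and Pham [5] estimate its parameters by a least squares fit of the variogram at finitely many lags on the principal axes. For the cosmic microwave background, which is commonly modeled as isotropic, their fit improves with the order, but the fitted fields show horizontal and vertical lines. This raises a question that does not seem to have been considered. *Which second-order structures can causal CARMA random fields approximate as $p\to\infty$, and are the isotropic ones among them?*

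The anisotropy of each individual field, noted in [5, 6], does not decide the matter. With arbitrary stable matrices and an arbitrary vector $\mathbf c$, the fields (1.1) are still anisotropic, yet they approximate every autocovariance function (Remark 6.1).

For companion matrices the answer is different. We show that a spectral measure $\mu$ on $\mathbb R^2$ is a limit of CARMA spectral measures if and only if
$$(x-y)^2\mu(dx,dy)=\big(|F(x)-F(y)|^2\,dx+\sigma(dx)\big)\,\nu(dy)$$
for a Hardy space function $F$ and symmetric measures $\sigma,\nu$. For $d\ge3$ we do not describe all limits, but our other results hold for every $d\ge2$. The main one states that the integrated squared distance from a given isotropic variogram, over any ball around the origin, is bounded below uniformly in the order.

The fitting criterion of [5] cannot detect this obstruction. The limiting variograms on the $d$ principal axes can be prescribed freely, subject only to a common variance. Moreover, any finitely many variogram ordinates of a field with a spectral density, on or off the axes, are reproduced exactly by some CARMA random field. The latter is an aliasing effect, and it persists when all eigenvalues are real.

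Our starting point is the classical resolvent formula for companion matrices, which also underlies Proposition 2.5 of [5]. It turns the planar spectral density into the integrand of a weighted Dirichlet integral in the sense of Richter [7] and Richter and Sundberg [8]. We borrow their division argument and combine it with defect measures (cf. Evans [4]). The result on the principal axes uses the matrix scaling theorem of Sinkhorn [9].

Section 2 collects the algebraic facts about the model. The planar limits are determined in Section 3, and Section 4 contains the spectral inequality and the result on isotropy. Section 5 treats the principal axes and finite sets of lags. Section 6 returns to the cosmic microwave background.

Throughout, $\mathbf i$ is the imaginary unit, $\mathbf e_1,\dots,\mathbf e_d$ are the unit vectors, $\mathbf e=(1,\dots,1)^\top$, and inequalities between vectors are componentwise. A polynomial is called *stable* if it is real and monic and all its roots have negative real part. A measure is *symmetric* if it is invariant under $\omega\mapsto-\omega$ or, on the unit circle $\mathbb T$ and on $\mathbb T^2$, under complex conjugation. Convergence of measures means weak convergence.

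## 2 Preliminaries

By a stationary random field we mean a real, weakly stationary, mean-square continuous one. Its autocovariance function $\gamma$, variogram $\psi$ and spectral measure $\mu$ are related by
$$\gamma(t)=\int e^{\mathbf i\omega\cdot t}\mu(d\omega),\qquad \psi(t)=2\int(1-\cos\omega\cdot t)\,\mu(d\omega).$$
The spectral measures are exactly the finite symmetric measures.

**Definition 2.1.** Let $p\ge1$, let $A_1,\dots,A_d$ be the companion matrices of stable polynomials $a_1,\dots,a_d$ of degree $p$, and let $b=(b_0,\dots,b_{p-1})^\top\in\mathbb R^p$. Let $\Lambda$ be a homogeneous Lévy basis with mean zero and variance one. Then (1.1) is called a *CARMA random field*. We denote by $\mathcal C_d$ the closure of the set of spectral measures of all CARMA random fields on $\mathbb R^d$, of all orders. □

As in [5], a companion matrix has ones on the superdiagonal and the negated coefficients of the polynomial in its last row. Fixing the variance of $\Lambda$ is no restriction, since it can be absorbed into $b$. By Lévy's continuity theorem, $\mu\in\mathcal C_d$ if and only if $\gamma$ is a locally uniform limit of CARMA autocovariance functions.

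The kernel of (1.1) and its Laplace transform are
$$g(s)=b^\top e^{A_1s_1}\cdots e^{A_ds_d}\mathbf c\,1_{\{s\ge0\}},\qquad G_d(z)=b^\top(z_1-A_1)^{-1}\cdots(z_d-A_d)^{-1}\mathbf c .$$
We have $\gamma(t)=\int g(s+t)g(s)\,ds$, and the spectral density is $f(\omega)=(2\pi)^{-d}|G_d(\mathbf i\omega)|^2$. Put
$$b(z)=\sum_k b_kz^k,\qquad h=\frac b{a_1},\qquad r_k=\frac{a_k}{a_{k+1}},$$
and define $G_k$ like $G_d$, using the first $k$ matrices. The next lemma is algebraic and does not require stability. Its second part is a product form of the coefficients in Theorem 3.10 of [6].

**Lemma 2.2.**

1. We have $G_1=h$ and, with $z'=(z_1,\dots,z_{k-1})$,
$$G_{k+1}(z',z_k,z_{k+1})=r_k(z_{k+1})\,\frac{G_k(z',z_{k+1})-G_k(z',z_k)}{z_k-z_{k+1}}.\tag{2.1}$$
2. Let $\lambda_k$ be a simple root of $a_k$ with spectral projection $\Pi_k$, and suppose $\lambda_k\ne\lambda_{k-1}$ for $k\ge 2$. Then
$$b^\top\Pi_1\cdots\Pi_d\,\mathbf c=\frac{b(\lambda_1)}{a_1'(\lambda_1)}\prod_{k=2}^d\frac{a_{k-1}(\lambda_k)}{(\lambda_k-\lambda_{k-1})\,a_k'(\lambda_k)}.\tag{2.2}$$

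**Proof.** Let $v(x)=(1,x,\dots,x^{p-1})^\top$. The companion matrix $A$ of a polynomial $a$ satisfies $(z-A)v(x)=(z-x)v(x)+a(x)\mathbf c$. Hence
$$(z-A)^{-1}\mathbf c=\frac{v(z)}{a(z)},\qquad (z-A)^{-1}v(x)=\frac{a(x)}{z-x}\Big(\frac{v(x)}{a(x)}-\frac{v(z)}{a(z)}\Big).$$
Applied to the last two resolvents in $G_{k+1}$, these identities give (2.1). Taking residues at a simple root $\lambda\neq x$ gives
$$\Pi\mathbf c=\frac{v(\lambda)}{a'(\lambda)},\qquad \Pi v(x)=\frac{a(x)\,v(\lambda)}{(x-\lambda)a'(\lambda)},$$
and (2.2) follows. □

In particular, for $d=2$ and $r=r_1$,
$$f(x,y)=\frac{|r(\mathbf iy)|^2}{4\pi^2}\,\frac{|h(\mathbf ix)-h(\mathbf iy)|^2}{(x-y)^2}.\tag{2.3}$$
This formula also carries information in higher dimensions.

**Lemma 2.3.** The restriction of a CARMA autocovariance function on $\mathbb R^d$, $d\ge3$, to the plane of the last two coordinates is a finite sum of CARMA autocovariance functions on $\mathbb R^2$.

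**Proof.** For $s'\in\mathbb R_+^{d-2}$ put $b_{s'}^\top=b^\top e^{A_1s_1}\cdots e^{A_{d-2}s_{d-2}}$. The restriction is the integral over $s'$ of the planar autocovariance function with parameters $(A_{d-1},A_d,b_{s'})$, which is a quadratic form in $b_{s'}$. It remains to write the positive semidefinite matrix $\int b_{s'}b_{s'}^\top\,ds'$ as a finite sum $\sum_jb^{(j)}b^{(j)\top}$. □

Klüppelberg and Pham assume distinct eigenvalues and, to exclude aliasing, bound their imaginary parts. The following lemma shows that such conditions do not change $\mathcal C_d$.

**Lemma 2.4.** Let $I\subset(-\infty,0)$ be a nonempty open interval and $\varepsilon>0$. Let $g_1,\dots,g_J$ be CARMA kernels with common polynomials $a_1,\dots,a_d$. Then there are CARMA kernels $\tilde g_1,\dots,\tilde g_J$ with common polynomials $\tilde a_1,\dots,\tilde a_d$, all of whose roots are simple and lie in $I$, such that $\|g_j-\tilde g_j\|_{L^2}<\varepsilon$ for all $j$.

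**Proof.** The variable $\zeta=(1-z)/(1+z)$ maps the right half-plane to the unit disc and $\infty$ to $-1$. Fix $\lambda_0\in I$. Choose $\rho>1$ such that $V=\{|\zeta|\le\rho\}$ contains neither the point $z=\lambda_0$ nor a root of any $a_k$. The functions $h_j=b^{(j)}/a_1$ and $\log r_k$ are holomorphic near $V$, real on the real axis, and zero at $z=\infty$.

In the variable $w=1/(z-\lambda_0)$, the set $V$ is a disc containing $0$. So these functions are uniform limits on $V$ of real polynomials in $w$ without constant term. Replacing derivatives by difference quotients, we see that they are also uniform limits of real linear combinations of functions $1/(z-\lambda)$ with $\lambda\in I$ close to $\lambda_0$. Moreover,
$$\exp\Big(\frac t{z-\lambda}\Big)=\lim_{n\to\infty}\Big(\frac{z-\lambda+t/n}{z-\lambda}\Big)^n\quad\text{uniformly on }V.$$
We can therefore approximate $r_k$ by $P_k/Q_k$ and $h_j$ by $\beta_j/Q_0$, uniformly on $V$. Here $P_k,Q_k,Q_0$ are monic with all roots in $I$, $\deg P_k=\deg Q_k$, and $\beta_j$ is real with $\deg\beta_j<\deg Q_0$. These quotients are realized by
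$$\tilde a_k=Q_0Q_1\cdots Q_{k-1}P_k\cdots P_{d-1},\qquad \tilde b^{(j)}=\beta_jP_1\cdots P_{d-1}.$$

Since
$$\frac1{z_k-z_{k+1}}=\frac{(1+\zeta_k)(1+\zeta_{k+1})}{2(\zeta_{k+1}-\zeta_k)},$$
the recursion (2.1) consists of products and divided differences in the variables $\zeta_k$. Both operations preserve locally uniform convergence of holomorphic functions on the polydisc of radius $\rho$. All the transforms $G_d$ vanish when some $\zeta_k=-1$, so their quotients by $\prod_k(1+\zeta_k)$ also converge locally uniformly. For $z_k=\mathbf i\omega_k$ we have $|1+\zeta_k|^2=4/(1+\omega_k^2)$, which is integrable. By Plancherel's theorem the kernels converge in $L^2$. A final small perturbation makes the roots simple. □

## 3 Limits of CARMA random fields in the plane

Let $m$ be normalized arc length on $\mathbb T$. Let $H^2\subset L^2(m)$ be the Hardy space and $H^2_{\mathbb R}$ the set of its elements with real Taylor coefficients. For $\varphi\in H^2$ and every $\eta\in\mathbb T$, we let $\varphi(\eta)$ be the radial limit if it exists, and zero otherwise. Finally, put $\zeta(x)=(1-\mathbf ix)/(1+\mathbf ix)$.

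**Theorem 3.1.** A finite symmetric measure $\mu$ on $\mathbb R^2$ belongs to $\mathcal C_2$ if and only if
$$(x-y)^2\mu(dx,dy)=\big(|F(x)-F(y)|^2\,dx+\sigma(dx)\big)\,\nu(dy),\tag{3.1}$$
where $F=\varphi\circ\zeta$ for some $\varphi\in H^2_{\mathbb R}$, and $\sigma,\nu$ are symmetric measures on $\mathbb R$ that integrate $(1+x^2)^{-1}$.

Two features of (3.1) are absent from (2.3): the measure $\sigma$, and the part of $\mu$ on the diagonal, which is unrestricted. The proof uses two standard facts, the first of which is the division argument of [8].

**Lemma 3.2.**

1. If $u\in L^2(m)$, $\eta\in\mathbb T$ and $(z-\eta)u\in H^2$, then $u\in H^2$, and $(z-\eta)u$ has radial limit $0$ at $\eta$.
2. The measures $|v|^2m$, with $v$ a real polynomial without zeros in the closed unit disc, are dense among the finite symmetric measures on $\mathbb T$.

**Proof.** (1) The Fourier coefficients satisfy $\hat u(n-1)=\eta\hat u(n)$ for $n<0$. Being square summable, they vanish for $n<0$. The radial limit follows from $|u(z)|\le\|u\|(1-|z|^2)^{-1/2}$.

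(2) Add a small positive constant to the Fejér means of the measure and apply the Fejér–Riesz theorem. □

**Proof of Theorem 3.1.** The map $x\mapsto\zeta(x)$ identifies $\mathbb R$ with $\mathbb T\setminus\{-1\}$ and $dx/(\pi(1+x^2))$ with $m$. For $\zeta=\zeta(x)$ and $\eta=\zeta(y)$,
$$|\zeta-\eta|^2=\frac{4(x-y)^2}{(1+x^2)(1+y^2)}.$$
Let $\mathcal M$ be the closure of the CARMA spectral measures among the finite measures on $\mathbb T^2$. By the portmanteau theorem, a measure carried by $\mathbb R^2$ lies in $\mathcal M$ if and only if it lies in $\mathcal C_2$. After absorbing the weights into $\sigma$ and $\nu$, it suffices to show that a finite symmetric measure $\mu$ on $\mathbb T^2$ lies in $\mathcal M$ if and only if
$$|\zeta-\eta|^2\mu(d\zeta,d\eta)=\big(|\varphi(\zeta)-\varphi(\eta)|^2m(d\zeta)+\sigma(d\zeta)\big)\nu(d\eta)\tag{3.2}$$
for some $\varphi\in H^2_{\mathbb R}$ and finite symmetric measures $\sigma,\nu$ on $\mathbb T$. We write
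$$\Delta\varphi(\zeta,\eta)=\frac{\varphi(\zeta)-\varphi(\eta)}{\zeta-\eta},\qquad \mu[\varphi,\nu]=|\Delta\varphi|^2\,m\otimes\nu .$$
By (2.3), a CARMA spectral measure equals $\mu[h,|r|^2m]$, where $h$ and $r$ are regarded as functions of $(1-z)/(1+z)$.

*Necessity.* Let $\mu_n=\mu[\varphi_n,\nu_n]$ be CARMA spectral measures converging to $\mu$. Subtracting a constant from $\varphi_n$ and moving a scalar factor into $\nu_n$, we may assume $\int\varphi_n\,dm=0$ and $\int|\varphi_n|^2dm=1$. Then
$$\int(1+|\varphi_n|^2)\,d\nu_n=\int|\zeta-\eta|^2d\mu_n\le4\mu_n(\mathbb T^2)$$
is bounded. Along a subsequence, $\varphi_n$ converges weakly to some $\varphi\in H^2_{\mathbb R}$, and
$$|\varphi_n-\varphi|^2m\to\sigma,\qquad\nu_n\to\nu,\qquad\varphi_n\nu_n\to\alpha,\qquad|\varphi_n|^2\nu_n\to\beta .$$
The measures $\sigma$ and $\nu$ are symmetric, and $|\varphi_n|^2m\to|\varphi|^2m+\sigma$.

For continuous $k$, the Cauchy–Schwarz inequality gives $|\int k\,d\alpha|^2\le\beta(\mathbb T)\int|k|^2d\nu$. Hence $\alpha=\kappa\nu$ with $\kappa\in L^2(\nu)$. The positive measures $|\varphi_n-k|^2\nu_n$ converge to $\beta-|\kappa|^2\nu+|\kappa-k|^2\nu$. Letting $k\to\kappa$ in $L^2(\nu)$ shows that $\tau=\beta-|\kappa|^2\nu$ is a positive measure.

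Expanding the square expresses $|\varphi_n(\zeta)-\varphi_n(\eta)|^2m\otimes\nu_n$ through four product measures, all of whose factors converge. In the limit,
$$|\zeta-\eta|^2\mu=\big(|\varphi(\zeta)-\kappa(\eta)|^2m(d\zeta)+\sigma(d\zeta)\big)\nu(d\eta)+m\otimes\tau .$$
Divide by $|\zeta-\eta|^2$ off the diagonal and integrate. Since $\mu$ is finite and $\int|\zeta-\eta|^{-2}m(d\zeta)=\infty$, we get $\tau=0$. We also get $(\varphi-\kappa(\eta))/(z-\eta)\in L^2(m)$ for $\nu$-almost every $\eta$. For such $\eta$, Lemma 3.2(1) gives $\kappa(\eta)=\varphi(\eta)$. This proves (3.2).

*Sufficiency, Step 1: polynomials.* Let $\varphi$ be a real polynomial of degree at most $N$, where $N\ge1$. Let $w$ be a real polynomial of degree $M$ without zeros in the closed unit disc. Then
$$\varphi\Big(\frac{1-z}{1+z}\Big)-\varphi(-1)=\frac{P(z)}{(1+z)^N},\qquad w\Big(\frac{1-z}{1+z}\Big)=w(-1)\frac{S(z)}{(1+z)^M},$$
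where $P$ is real with $\deg P<N$, and $S$ is stable of degree $M$. The CARMA random field with
$$a_1=(1+z)^NS,\qquad a_2=(1+z)^{N+M},\qquad b=w(-1)PS$$
has spectral measure $\mu[\varphi,|w|^2m]$.

*Step 2: the diagonal.* Keep $\varphi$ and $\nu=|w|^2m$. For a real polynomial $v$, put $\varphi_n=\varphi+n^{-1/2}z^nv$. Uniformly on $\mathbb T^2$,
$$\Delta\varphi_n=\Delta\varphi+v(\eta)D_n+O(n^{-1/2}),\qquad D_n=n^{-1/2}\,\frac{\zeta^n-\eta^n}{\zeta-\eta}.$$
Here $|D_n|^2$ is the Fejér kernel at $\zeta\bar\eta$, and $\int|D_n|\,m(d\zeta)=O(n^{-1/2}\log n)$. The cross terms therefore vanish in the limit. So $\mu[\varphi_n,\nu]$ converges to $\mu[\varphi,\nu]$ plus the measure $|vw|^2m$ placed on the diagonal. We apply Lemma 3.2(2), first in $v$ and then in $w$, and use that $\Delta\varphi$ is continuous. This gives
$$\mu[\varphi,\nu]+\mu_D\in\mathcal M\tag{3.3}$$
for every real polynomial $\varphi$, every finite symmetric $\nu$, and every finite symmetric measure $\mu_D$ on the diagonal.

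*Step 3: the general case.* Let $\mu$ satisfy (3.2), and let $\mu_D$ be its restriction to the diagonal. By (3.3) we may assume $\nu\ne0$. Call $\eta$ *good* if $\sigma(\{\eta\})=0$ and the measure
$$\pi_\eta(d\zeta)=|\Delta\varphi(\zeta,\eta)|^2m(d\zeta)+|\zeta-\eta|^{-2}\sigma(d\zeta)$$
is finite. The left side of (3.2) does not charge the diagonal, and $\mu$ is finite. Hence $\nu$-almost every point is good, and
$$\mu=\mu_D+\int\pi_\eta\otimes\delta_\eta\;\nu(d\eta).$$
Draw independent points from $\nu/\nu(\mathbb T)$, adjoin their conjugates, and apply the strong law of large numbers to a countable dense set of test functions. This shows that the integral is a limit of integrals of the same form with finitely supported symmetric $\nu$. We may thus assume that $\nu$ is carried by a finite symmetric set $E$ of good points.

Let $B=\prod_{\eta\in E}(z-\eta)$ and $B_\eta=B/(z-\eta)$. Let $L$ be the real polynomial of degree less than $|E|$ that agrees with $\varphi$ on $E$. As the points of $E$ are good, $|B|^{-2}\sigma$ is finite and $u=(\varphi-L)/B$ lies in $L^2(m)$. Repeated use of Lemma 3.2(1) gives $u\in H^2_{\mathbb R}$. Choose real polynomials $u_k,v_k$ with $u_k\to u$ in $L^2(m)$ and $|v_k|^2m\to|B|^{-2}\sigma$, and put
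$$\varphi_{k,n}=L+B\,(u_k+z^nv_k).$$
For $\eta\in E$ we have $\Delta\varphi_{k,n}(\cdot,\eta)=\Delta L(\cdot,\eta)+B_\eta u_k+z^nB_\eta v_k$. By the Riemann–Lebesgue lemma,
$$\lim_{k\to\infty}\lim_{n\to\infty}|\Delta\varphi_{k,n}(\cdot,\eta)|^2m=\lim_{k\to\infty}\big(|\Delta L(\cdot,\eta)+B_\eta u_k|^2+|B_\eta v_k|^2\big)m=\pi_\eta .$$
So $\mu$ is an iterated limit of the measures $\mu[\varphi_{k,n},\nu]+\mu_D$, which lie in $\mathcal M$ by (3.3). □

**Example 3.3.** Let $\gamma_0$ be a nonconstant autocovariance function on $\mathbb R$. Then $\gamma_0(t_1+t_2)$ is a limit of CARMA autocovariance functions, because its spectral measure lies on the diagonal. Its mirror image $\gamma_0(t_1-t_2)$ is not. Indeed, if $\mu$ in (3.1) is carried by the antidiagonal, then the term containing $F$ vanishes. The remaining measure $\sigma\otimes\nu$ is even in $x$, so it is also carried by the diagonal. This forces $\mu$ to be concentrated at the origin. □

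## 4 Anisotropy of the limits

The following inequalities do not involve the order of the model.

**Lemma 4.1.** Let $f$ be a finite sum of CARMA spectral densities on $\mathbb R^2$, and put $R(x,y)=|x-y|\sqrt{f(x,y)}$. Then, for all $x,y\in\mathbb R$,
$$|R(x,y)-R(-x,y)|\le R(-y,y),\tag{4.1}$$
$$2y^2f(-y,y)\le(x^2+y^2)\big(f(x,y)+f(-x,y)\big),\tag{4.2}$$
$$2\pi|y|\,f(-y,y)\le\int_{\mathbb R}f(x,y)\,dx.\tag{4.3}$$

**Proof.** Fix $y$. Let $W(x)$ be the vector with one component $|r(\mathbf iy)|\,h(\mathbf ix)/(2\pi)$ for each summand. Since $W(-x)=\overline{W(x)}$, formula (2.3) shows that $R(x,y)$, $R(-x,y)$ and $R(-y,y)$ are the side lengths of the triangle with vertices $W(x)$, $W(y)$, $W(-y)$. This gives (4.1). It also gives
$$2|y|\sqrt{f(-y,y)}\le|x-y|\sqrt{f(x,y)}+|x+y|\sqrt{f(-x,y)},$$
and (4.2) follows by the Cauchy–Schwarz inequality.

For (4.3) it suffices to treat one summand and $y\ne0$. The function $H(z)=(h(z)-h(\mathbf iy))/(z-\mathbf iy)$ is the Laplace transform of a function in $L^2(\mathbb R_+)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
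$$\int|H(\mathbf ix)|^2dx\ge4\pi|y|\,|H(|y|)|^2 .$$
Because $h(|y|)$ is real,
$$|H(|y|)|^2\ge\frac{(\operatorname{Im}h(\mathbf iy))^2}{2y^2}=\frac12|H(-\mathbf iy)|^2 .$$
Multiplying by $|r(\mathbf iy)|^2/(4\pi^2)$ yields (4.3). □

Inequality (4.3) concerns the values of $f$ on a null set. Thanks to (4.1), it nevertheless passes to weak limits.

**Theorem 4.2.** For $d\ge2$, the set $\mathcal C_d$ is nowhere dense among the spectral measures on $\mathbb R^d$. If $\mu\in\mathcal C_d$ and its marginal on the last two coordinates has a continuous density $f$, then (4.3) holds for almost every $y$. The constant $2\pi$ is best possible.

**Proof.** For $0<\varepsilon<1$ consider the open cone $\Gamma_\varepsilon=\{|x+y|<\varepsilon|x-y|\}$ around the antidiagonal. First let $f$ be as in Lemma 4.1. On $\Gamma_\varepsilon$, (4.1) gives
$$\sqrt{f(x,y)}\le\varepsilon\sqrt{f(-x,y)}+\frac{2|y|}{|x-y|}\sqrt{f(-y,y)} .$$
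The section of $\Gamma_\varepsilon$ at height $y$ has length $4\varepsilon|y|/(1-\varepsilon^2)$, and the integral of $4y^2/(x-y)^2$ over it equals $4\varepsilon|y|$. By Minkowski's inequality and (4.3), the integral of $f(\cdot,y)$ over this section is at most $(\varepsilon+\sqrt{2\varepsilon/\pi})^2\int f(x,y)\,dx$.

Now let $\mu'$ be the marginal of some $\mu\in\mathcal C_d$. By Lemma 2.3 and the portmanteau theorem,
$$\mu'\big(\Gamma_\varepsilon\cap(\mathbb R\times J)\big)\le\big(\varepsilon+\sqrt{2\varepsilon/\pi}\big)^2\,\mu'(\mathbb R\times\bar J)\tag{4.4}$$
for every open interval $J$. In particular, $\mu'$ has no atom at $(-1,1)$. Measures whose marginal has such an atom are dense, so the closed set $\mathcal C_d$ is nowhere dense.

If $\mu'$ has a continuous density $f$, take $J$ bounded, divide (4.4) by $4\varepsilon$ and let $\varepsilon\to0$. This gives $2\pi\int_J|y|f(-y,y)\,dy\le\mu'(\mathbb R\times J)$, and hence (4.3) almost everywhere. Equality holds at $y=1$ when $p=1$ and all $a_k(z)=z+1$. □

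**Example 4.3.** Suppose that a limit in $\mathcal C_2$ with a continuous spectral density agrees with $e^{-\|t\|^2/2}$ on the second axis. By (4.3), its spectral density at $(-1,1)$ is at most $\sqrt{e/(2\pi)}\approx0.66$ times the correct value. For $e^{-\|t\|}$ the factor is $3^{3/2}/(2\pi)\approx0.83$. □

In practice a variogram is fitted only at bounded lags, and the variance of the fitted model is not controlled. We therefore prove a local statement. Its hypothesis says that, after exponential smoothing along the second axis, the variogram has lower slope zero at the origin along the first axis.

**Proposition 4.4.** Let $\psi$ be the variogram of a stationary random field on $\mathbb R^2$ whose spectral measure satisfies
$$\liminf_{\tau\downarrow0}\frac1\tau\int\frac{1-\cos\tau x}{1+y^2}\,\mu(dx,dy)=0.\tag{4.5}$$
Suppose that finite sums $\psi_n$ of CARMA variograms converge to $\psi$ uniformly on an open disc $U$ centered at the origin. Then the distribution $(\partial_1-\partial_2)^2\psi$ is even in $t_1$ on $U$.

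**Proof.** Let $f_n$ and $R_n$ correspond to $\psi_n$. Choose $a>0$ with $[-a,a]^2\subset U$, and put
$$k(y)=\int_0^a(a-s)^2\cos(sy)\,ds=\frac{2(ay-\sin ay)}{y^3}.$$
This function lies between two positive multiples of $(1+y^2)^{-1}$. For $0<\tau\le a$,
$$\int(1-\cos\tau x)k(y)\,d\mu=\frac14\int_0^a(a-s)^2\big(\psi(\tau,s)+\psi(\tau,-s)-2\psi(0,s)\big)\,ds .$$
Thus the left side is the limit of the corresponding integrals for $f_n$. By (4.2),
$$\int(1-\cos\tau x)f_n(x,y)\,dx\ge y^2f_n(-y,y)\,\frac{\pi(1-e^{-\tau|y|})}{|y|}\ge\frac{\pi\tau}4\,\frac{R_n(-y,y)^2}{1+a|y|}.$$
Multiply by $k(y)/\tau$, integrate in $y$, let $n\to\infty$, and then use (4.5). We obtain
$$\int\frac{R_n(-y,y)^2}{(1+|y|)^3}\,dy\to0.\tag{4.6}$$

Let $\chi\in C_c^\infty(U)$ be odd in $t_1$. Then $\hat\chi(\omega)=\int\chi(t)\cos(\omega\cdot t)\,dt$ is a Schwartz function that is odd in $x$, and
$$\int\psi_n\,(\partial_1-\partial_2)^2\chi\,dt=2\iint\hat\chi R_n^2\,dx\,dy=\iint\hat\chi\,\big(R_n(x,y)^2-R_n(-x,y)^2\big)\,dx\,dy .$$
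By (4.1) and the Cauchy–Schwarz inequality, the modulus of this expression is at most
$$2\Big(\iint|\hat\chi|\,R_n(-y,y)^2\,dx\,dy\Big)^{1/2}\Big(\iint|\hat\chi|\,(x-y)^2f_n\,dx\,dy\Big)^{1/2}.$$
The first factor tends to zero by (4.6). The second is bounded, because $\int_U\psi_n\,dt$ is bounded and
$$|\hat\chi(\omega)|(x-y)^2\le C\min(1,\|\omega\|^2)\le C'\int_U(1-\cos\omega\cdot t)\,dt .$$
Hence $\int\psi\,(\partial_1-\partial_2)^2\chi\,dt=0$. □

We can now exclude the usual models of spatial statistics. Case (a) below covers all isotropic and geometrically anisotropic models, whatever the orientation of the coordinate axes. Case (b) covers, for instance, products of Matérn autocovariance functions with smoothness greater than $1/2$.

**Theorem 4.5.** Let $d\ge2$, and let $\psi\not\equiv0$ be the variogram of a stationary random field on $\mathbb R^d$. Assume one of the following:

(a) $\psi(t)=\phi(t^\top Mt)$ for some function $\phi$ and some positive definite matrix $M$;

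(b) the field has a spectral density, $\psi$ is even in $t_{d-1}$, and $\liminf_{\tau\downarrow0}\psi(\tau\mathbf e_{d-1})/\tau=0$.

Then, for every $T>0$,
$$\inf_Y\int_{\|t\|<T}\big(\psi_Y(t)-\psi(t)\big)^2\,dt>0,$$
where $\psi_Y$ is the variogram of $Y$, and $Y$ ranges over all finite sums of independent CARMA random fields of arbitrary orders.

**Proof.** Suppose that the integrals tend to zero along a sequence $\psi_n$. Then $\sqrt{\psi_n}\to\sqrt\psi$ in $L^1$ on the ball. Every variogram satisfies $|\sqrt{\psi_n(t+s)}-\sqrt{\psi_n(t)}|\le\sqrt{\psi_n(s)}$. Averaging over $\|s\|<\delta$, where $\delta<T/2$, we get
$$\limsup_{n\to\infty}\sup_{\|t\|\le T/2}\big|\sqrt{\psi_n(t)}-\sqrt{\psi(t)}\big|\le2\sup_{\|s\|<\delta}\sqrt{\psi(s)}.$$
So $\psi_n\to\psi$ uniformly on the ball of radius $T/2$. By Lemma 2.3 we may restrict to the last two coordinates and assume $d=2$. Write $D=\partial_1-\partial_2$.

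*Case (b).* The integral in (4.5) is at most $\psi(\tau\mathbf e_1)/2$, so Proposition 4.4 applies. Both $\psi$ and $D^2\psi$ are then even in $t_1$ near the origin, which forces $\partial_1\partial_2\psi=0$ there. Hence $\psi(t)=\psi(t_1,0)+\psi(0,t_2)$ for small $t$, and
$$4\int(1-\cos t_1x)(1-\cos t_2y)\,d\mu=2\psi(t_1,0)+2\psi(0,t_2)-\psi(t_1,t_2)-\psi(t_1,-t_2)=0 .$$
This is impossible for a nonzero absolutely continuous $\mu$.

*Case (a).* Here $\mu$ is an invertible linear image of a rotation invariant measure. Consider the image of the uniform distribution on the circle of radius $\rho$. Under it, $|x|\le C\rho$, and the mean of $(1+y^2)^{-1}$ is $(1+c\rho^2)^{-1/2}$, with constants $c,C>0$. Its contribution to (4.5) is therefore at most a constant times $\min(\tau\rho,1/(\tau\rho))$. By dominated convergence (4.5) holds, so $D^2\psi$ is even in $t_1$ near the origin.

Write $\psi=\phi(Q)$ with $Q=\alpha t_1^2+2\kappa t_1t_2+\beta t_2^2$. Put $L=(DQ)^2$, and let $c_0$ be the constant $D^2Q$. A bar denotes composition with $(t_1,t_2)\mapsto(-t_1,t_2)$. Since $Q$ is a submersion away from the origin, the chain rule for distributions gives
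$$c_0\phi'(Q)+L\,\phi''(Q)=c_0\phi'(\bar Q)+\bar L\,\phi''(\bar Q)\tag{4.7}$$
on a punctured disc. We claim that $\phi$ is a polynomial near $0$.

If $\kappa=0$, then $Q=\bar Q$ and $L-\bar L=-16\alpha\beta t_1t_2$, so $\phi''=0$ near $0$.

If $\kappa\neq0$, then $Q$, $\bar Q$ and $S=\alpha t_1^2-\beta t_2^2$ form a basis of the quadratic forms. Write $L=l_1Q+l_2\bar Q+l_3S$. Since $L$ has rank one, $(l_2,l_3)\ne(0,0)$.

The Jacobian of $(u,v)=(Q,\bar Q)$ is a nonzero multiple of $S$. For small $u_0>0$, the functions $(u,v)$ are therefore local coordinates at both $(\sqrt{u_0/\alpha},0)$ and $(0,\sqrt{u_0/\beta})$, and both points correspond to $(u_0,u_0)$. As $S^2$ is a polynomial in $u$ and $v$, we have $S=\pm s(u,v)$ in these two charts, with the same smooth $s>0$. Near $(u_0,u_0)$, equation (4.7) thus reads
$$c_0\big(\phi'(u)-\phi'(v)\big)+(l_1u+l_2v)\phi''(u)-(l_1v+l_2u)\phi''(v)\pm l_3s\,\big(\phi''(u)-\phi''(v)\big)=0,$$
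and it holds with both signs. Subtracting the two equations, and applying $\partial_u\partial_v$ to their sum, gives
$$l_3\big(\phi''(u)-\phi''(v)\big)=0,\qquad l_2\big(\phi'''(u)-\phi'''(v)\big)=0 .$$
Hence $\phi''''=0$ near every small $u_0>0$, and the claim follows.

So $\tau\mapsto\gamma(\tau\mathbf e_1)$ is a polynomial near $0$. Its spectral measure then has moments of all orders, and the even moments of high order vanish. Therefore $\gamma(\tau\mathbf e_1)$ is constant and $\phi\equiv0$, a contradiction. □

## 5 Fitting variograms on the principal axes and at finitely many lags

By (2.2), the weights of nearly undamped frequencies factorize like the law of a Markov chain. Both theorems of this section rest on this observation.

**Lemma 5.1.** Let $\Omega_1,\dots,\Omega_d\subset\mathbb R$ be finite, nonempty and symmetric, with $\Omega_{k-1}\cap\Omega_k=\emptyset$ for $k\ge2$. Let $u_k:\Omega_k\to\mathbb R$ be even functions, strictly positive for $k\ge2$. Then
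$$\sum_{\omega\in\Omega_1\times\dots\times\Omega_d}\frac{u_1(\omega_1)^2\cdots u_d(\omega_d)^2}{(\omega_2-\omega_1)^2\cdots(\omega_d-\omega_{d-1})^2}\,\delta_\omega\tag{5.1}$$
belongs to $\mathcal C_d$. The approximating fields can be chosen so that $b$ depends linearly on $u_1$, while the polynomials $a_k$ do not depend on $u_1$ and have simple roots in a prescribed open interval $I\subset(-\infty,0)$.

**Proof.** We begin with an interpolation fact. Let $w>0$ be an even function on a finite symmetric set $\Omega$, and let $n\ge|\Omega|$. If $L$ is the Lagrange interpolant of $w$, then
$$L(x)^2+(1+x^2)^{n-|\Omega|}\prod_{\omega\in\Omega}(x-\omega)^2$$
is even, monic and strictly positive. It therefore equals $|S(\mathbf ix)|^2$ for a stable polynomial $S$ of degree $n$, and $|S(\mathbf i\omega)|=w(\omega)$ on $\Omega$.

Let $p=2\max_k|\Omega_k|$ and
$$a_k(z)=S_k(z)\prod_{\omega\in\Omega_k}(z-\mathbf i\omega),$$
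with $S_k$ stable of degree $p-|\Omega_k|$. Choose $S_d$ arbitrarily. By the interpolation fact we can choose $S_{d-1},\dots,S_1$ in turn so that
$$|a_{k-1}(\mathbf i\omega)|=u_k(\omega)\,|a_k'(\mathbf i\omega)|,\qquad\omega\in\Omega_k,\quad k=d,\dots,2 .$$
Let $b$ be the real polynomial of degree less than $|\Omega_1|$ with $b(\mathbf i\omega)=u_1(\omega)a_1'(\mathbf i\omega)$ on $\Omega_1$. For some $\delta>0$, the kernel formed from these polynomials satisfies
$$g(s)=\sum_{\omega\in\Omega_1\times\dots\times\Omega_d}c_\omega e^{\mathbf i\omega\cdot s}+O\Big(\sum_ke^{-\delta s_k}\Big),\qquad s\ge0 .$$
By (2.2), $|c_\omega|^2$ is the weight of $\omega$ in (5.1).

For $\varepsilon>0$, the polynomials $a_k(z+\varepsilon)$ and $(2\varepsilon)^{d/2}b(z+\varepsilon)$ define a CARMA random field. By (2.1), its kernel is $(2\varepsilon)^{d/2}e^{-\varepsilon\mathbf e\cdot s}g(s)$. As $\varepsilon\to0$, its autocovariance function satisfies
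$$(2\varepsilon)^d\int e^{-\varepsilon\mathbf e\cdot(2s+t)}g(s+t)\overline{g(s)}\,ds\to\sum_\omega|c_\omega|^2e^{\mathbf i\omega\cdot t},$$
since the remainder and the products of different frequencies contribute $O(\varepsilon)$. To move the roots into $I$, apply Lemma 2.4 to the kernels belonging to a basis of the space of even functions $u_1$, and extend linearly. □

We use Sinkhorn's theorem [9] in the following form. Given a strictly positive matrix $(P_{xy})$ and strictly positive probability vectors indexed by its rows and columns, there are positive vectors $\alpha,\beta$ such that $(\alpha_xP_{xy}\beta_y)$ has these row and column sums. The pair is unique up to $(\alpha,\beta)\mapsto(c\alpha,\beta/c)$.

**Theorem 5.2.** Let $\gamma_1,\dots,\gamma_d$ be continuous autocovariance functions on $\mathbb R$ with $\gamma_1(0)=\dots=\gamma_d(0)$. Then there is $\mu\in\mathcal C_d$ whose autocovariance function satisfies $\gamma(\tau\mathbf e_k)=\gamma_k(\tau)$ for all $\tau\in\mathbb R$ and $k=1,\dots,d$.

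**Proof.** We may assume that the spectral measures $\mu_k$ of the $\gamma_k$ are probability measures. We must find $\mu\in\mathcal C_d$ with marginals $\mu_1,\dots,\mu_d$.

First let the $\mu_k$ have finite, pairwise disjoint supports $\Omega_k$. For $k\ge2$, Sinkhorn's theorem gives a probability distribution
$$\pi_k(x,y)=\frac{\alpha_k(x)\beta_k(y)}{(x-y)^2},\qquad(x,y)\in\Omega_{k-1}\times\Omega_k,$$
with marginals $\mu_{k-1}$ and $\mu_k$. The reflected pair solves the same problem, so $\alpha_k(-\,\cdot)=c\,\alpha_k$ and $\beta_k(-\,\cdot)=\beta_k/c$. Summation gives $c=1$, so $\alpha_k$ and $\beta_k$ are even. The Markov chain law
$$\mu(\{\omega\})=\mu_1(\{\omega_1\})\prod_{k=2}^d\frac{\pi_k(\omega_{k-1},\omega_k)}{\mu_{k-1}(\{\omega_{k-1}\})}$$
has the required marginals and is of the form (5.1).

In general, approximate the $\mu_k$ by symmetric probability measures with finite, pairwise disjoint supports. The resulting elements of $\mathcal C_d$ are tight because their marginals converge. Any limit point has the required properties. □

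**Theorem 5.3.** Let $\gamma\not\equiv0$ be the autocovariance function of a stationary random field on $\mathbb R^d$ with a spectral density. Let $t^{(1)},\dots,t^{(K)}\in\mathbb R^d$, and let $I\subset(-\infty,0)$ be a nonempty open interval. Then there is a CARMA random field, with simple eigenvalues in $I$, whose autocovariance function equals $\gamma$ at $0,t^{(1)},\dots,t^{(K)}$. In particular, the two variograms agree at these lags.

**Proof.** Put $t^{(0)}=0$. After discarding repetitions we may assume $t^{(l)}\ne\pm t^{(l')}$ for $l\neq l'$. Then the components of $V(\omega)=(\cos\omega\cdot t^{(l)})_{l=0}^K$ are linearly independent functions. Let $O$ be the dense set of points in $\mathbb R^d$ with distinct coordinates.

The vector $y=(\gamma(t^{(l)}))_{l=0}^K=\int V\,d\mu$ is an interior point of the convex cone generated by $V(O)$. Otherwise there is $\ell\ne0$ with $\ell\cdot V\ge0$ and $\ell\cdot y\le0$. The analytic function $\ell\cdot V$ would then vanish on a set of positive Lebesgue measure, hence everywhere, contradicting independence.

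Choose a simplex in this cone that contains a closed ball $B$ with center $y$ and radius $\delta>0$. Write each vertex as a nonnegative combination of vectors in $V(O)$ and interpolate affinely. We obtain points $\xi^{(1)},\dots,\xi^{(J)}\in O$ and continuous functions $w_j:B\to[0,\infty)$ with
$$\sum_{j=1}^Jw_j(x)V(\xi^{(j)})=x,\qquad x\in B .$$

By Dirichlet's approximation theorem, there is a sequence $N\to\infty$ along which $e^{\mathbf iN\mathbf e\cdot t^{(l)}}\to1$ for all $l$. For large $N$, the sets
$$\Omega_k=\{\pm(\xi_k^{(j)}+jN):j=1,\dots,J\}$$
have $2J$ elements each and satisfy the hypotheses of Lemma 5.1. At the $j$-th pair of points put
$$u_1=\sqrt{w_j(x)/2},\qquad u_k=|\xi^{(j)}_k-\xi^{(j)}_{k-1}|\quad(k\ge2).$$
Then (5.1) gives mass $w_j(x)/2$ to each of the points $\pm(\xi^{(j)}+jN\mathbf e)$. Every other atom has two consecutive coordinates at a distance of order $N$, so the remaining mass is $O(N^{-2})$. The integral of $V$ against (5.1) therefore tends to $x$, uniformly on $B$. Fix $N$ such that the error is at most $\delta/2$.

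The autocovariances of the approximating fields in Lemma 5.1 are quadratic forms in $u_1$, so they converge uniformly for bounded $u_1$. Hence there is a continuous map $\Psi:B\to\mathbb R^{K+1}$ with $\|\Psi(x)-x\|\le\delta$ whose values are autocovariance vectors of CARMA random fields with simple eigenvalues in $I$. By Brouwer's theorem, $x\mapsto y+x-\Psi(x)$ has a fixed point in $B$. At that point $\Psi(x)=y$. □

## 6 Application to cosmic microwave background models

Suppose that the data in Section 7 of [5] come from an isotropic stationary field with a spectral density. By Theorem 5.3, some CARMA random field with eigenvalues in $(-10,0)$, the range used there, reproduces the true variogram exactly at all 100 fitted lags. This remains so if finitely many off-axis lags are added. By Theorem 4.5, however, the integrated squared error over any disc around the origin has a positive lower bound that no order overcomes. A perfect least squares fit at high order is therefore no evidence that the model is adequate. The consistency results of [5] are unaffected, as they assume a correctly specified model.

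The anisotropy can be measured by
$$\Theta=\frac{2\pi}{\gamma(0)}\int_{\mathbb R}|y|\,f(-y,y)\,dy .$$
In polar coordinates, this is the spectral mass per unit angle in the antidiagonal direction, divided by its average over all directions. Every isotropic field has $\Theta=1$. Theorem 4.2 gives $\Theta\le1$ for every nonzero limit with a continuous spectral density. For a CAR(1) field, direct integration gives $\Theta=2u/(\pi\sinh u)$, where $e^u$ is the ratio of the two eigenvalues. The estimates $-0.4622$ and $-0.5159$ of [5] yield $\Theta\approx0.64$.

Raising the order can remove the roughness behind the vertical lines, but this makes the diagonal anisotropy extreme. If $\mu\in\mathcal C_2$ satisfies (4.5), then Proposition 4.4, applied to all discs, shows that $(x-y)^2\mu$ is even in $x$. A continuous spectral density must then vanish on the whole antidiagonal, so $\Theta=0$.

**Remark 6.1.** Either of two enlargements of the model removes the obstruction to isotropy.

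1. One may allow arbitrary stable matrices and an arbitrary vector $\mathbf c$, as in the GCARMA fields of [6]. Diagonal matrices then produce all linear combinations of the kernels $e^{-n\cdot s}1_{\{s\ge0\}}$, $n\in\mathbb N^d$, and these are dense in $L^2(\mathbb R_+^d)$. Translating a kernel does not change its autocovariance function. So the closure contains the autocovariance functions of all real kernels in $L^2(\mathbb R^d)$, and hence all continuous autocovariance functions.
2. One may keep the companion form and add independent copies reflected in the coordinate hyperplanes. Summing (5.1) with $\Omega_k=\{\pm\xi_k\}$ over all reflections gives a uniform measure on $\{\pm\xi_1\}\times\dots\times\{\pm\xi_d\}$. Sums of such fields therefore approximate every autocovariance function that is even in each coordinate. By Theorem 4.5, sums without reflections do not. □
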